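\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\DeclareMathOperator{\diam}{diam}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}

\title{Bounding the Sample Complexity of Convex Hull Feasibility Sampling\\ via a Three-Point Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set of data sources can be mixed into a representative data set exactly when the target group proportions lie in the convex hull of the source means. Niss, Sun and Tewari proposed the LUCB Mean policy to test this condition from samples, and their main theorem bounds its stopping time in the Bernoulli setting. We give a short, self-contained proof of that theorem. Whenever a source is sampled, its confidence interval contains three points: its own mean, an extreme mean, and an endpoint of the target interval. This gives one bound for all instances, and the three cases of the original theorem follow from it with leading constant one.
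\end{abstract}

\section{Introduction}

A model trained on few examples from some group often serves that group poorly. Gathering more examples is a natural remedy, but a curator may be able to choose only where to collect, and not who responds. Before paying for a full collection, the curator would like to know whether any mixture of the available sources has the required composition.

\citet{niss} formalized this question as the convex hull feasibility problem. Their main result (Theorem~4 of their paper) is a high probability bound on the number of samples used by a policy called LUCB Mean when there are two groups. The bound takes three forms, depending on where the means lie relative to the target. Their proof works backward from the stopping time, one form at a time. In the feasible cases it treats the sources that trigger termination separately from the others, and splits further according to whether a triggering source is optimal.

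These distinctions can be avoided by looking at a single round. The rules of the policy force the interval it samples to be wide, and an interval can stay wide for only so many samples.

\medskip\noindent\textbf{Contributions} We prove the LUCB Mean theorem from two chains of inequalities about one round of the policy. The argument is the same for every source and every instance, and its only probabilistic step is a union bound. It bounds each source's sample count separately, allows the policy to break ties arbitrarily, and does not require a decreasing confidence margin. The bound for the Uniform baseline and the comparison of the two bounds follow in a few lines. Separately, we verify that the explicit margin of \citet{niss} satisfies their hypothesis, and we supply the logarithmic factor suppressed in their $\mathcal O$ notation.

\subsection{Related Work}

\subsubsection{Fair Sampling}
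\citet{nargesian} study how to collect prescribed counts of each group from several sources, while \citet{niss} ask whether prescribed proportions are attainable. \citet{qiao} determine the optimal one-dimensional sample complexity of the latter problem as the error probability tends to zero, and attain it with a variant of Thompson sampling. Their guarantee is asymptotic and concerns a different policy. We know of no proof of the LUCB Mean theorem other than the original one.

\subsubsection{Bandit Pure Exploration}
The LUCB family of policies is due to \citet{kalyanakrishnan}. We use the fact that the largest upper confidence bound is at least the largest mean, which is the standard optimism step in the analysis of UCB \citep{auer}. \citet{murphy} study the one-sided version of our problem, comparing the smallest mean with a threshold. Their LCB sampling rule and Box stopping rule are one-sided counterparts of the rules below. \citet{gangrade} test the feasibility of a linear program from bandit feedback by determining the sign of a minimax value.

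\subsubsection{Game Tree Search}
The closest arguments to ours are those of \citet{mcts} and \citet{huang}, who extend work of \citet{maximin} on finding the best move in a game tree with noisy leaves. They descend the tree by the largest upper bound at maximizing nodes and the smallest lower bound at minimizing nodes. The interval of the leaf so reached contains the values of the nodes passed on the way, and this limits how often that leaf is sampled. This containment idea is theirs. Our observation is that LUCB Mean makes such a descent in a tree of depth two, choosing a direction and then a source, and that containment accounts for every case of the theorem of \citet{niss}. We prove what we need directly and use no result about trees. More recently, \citet{nameki} have given an asymptotically optimal Track-and-Stop policy for comparing the value of a tree with a threshold.

\section{General Problem Definition}

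There are $k$ sources, called \emph{actions}. Action $i$ produces independent Bernoulli samples with unknown mean $p_i$. For the analysis we order the actions so that $p_1\ge\dots\ge p_k$. The inputs are a target $x\in[0,1]$, a tolerance $\epsilon\ge0$ and an error probability $\delta\in(0,1)$. Put
\[
a=x-\epsilon,\qquad b=x+\epsilon,
\]
and let $x_\epsilon=(a,b)$ if $\epsilon>0$ and $x_\epsilon=\{x\}$ if $\epsilon=0$.

\begin{definition}[Feasible and Infeasible Cases]
An instance is \emph{feasible} if the convex hull $[p_k,p_1]$ meets $x_\epsilon$, and \emph{infeasible} otherwise.
\end{definition}

A policy draws one sample at a time until it stops and declares one of the two cases. Let $N_i$ be the total number of samples it draws from action $i$. Its sample complexity is $\tau=\sum_iN_i$.

\section{Bernoulli Feasibility Sampling}

\subsection{Sampling Policies}

We restate the policies of \citet{niss} in terms of interval endpoints.

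\medskip\noindent\textbf{Notation:} Let $\hat p_i(n)$ be the average of the first $n$ samples of action $i$. Fix a margin $B(n)=B(n,\delta)\ge0$ with
\begin{equation}\label{eq:margin}
\sum_{n=1}^\infty P\big(|\hat p_i(n)-p_i|>B(n)\big)<\frac{\delta}{k}\qquad\text{for every }i.
\end{equation}
In a round where action $i$ has $n_i$ samples so far, its confidence interval is
\[
R_i=[L_i,U_i]=\big[\hat p_i(n_i)-B(n_i),\ \hat p_i(n_i)+B(n_i)\big].
\]

\noindent\textbf{Stopping Rules:} Both policies begin with one sample of each action, and stop as soon as one of these conditions holds.
\begin{enumerate}
\item \textbf{Feasible:} $\max_jL_j>a$ and $\min_jU_j<b$.
\item \textbf{Infeasible:} $\max_jU_j<a$ or $\min_jL_j>b$.
\end{enumerate}

\subsubsection{Uniform}
Call action $i$ \emph{active} if $R_i$ contains $a$ or $b$. Uniform samples an active action with the smallest $n_i$.

\subsubsection{LUCB Mean}
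Give direction $+1$ the score $\max_jL_j-x$ and direction $-1$ the score $x-\min_jU_j$. Thus rule~1 says that both scores exceed $-\epsilon$. The \emph{direction of greatest uncertainty} is the one with the smaller score. LUCB Mean samples an action with the largest $U_i$ if this direction is $+1$, and an action with the smallest $L_i$ if it is $-1$. Ties may be broken in any way.

\subsection{Sample Complexity Upper Bounds}

\textbf{Notation:} Define
\[
s(\Delta)=\min\{n\ge1:\ 2B(n)<\Delta\},\qquad \min\emptyset=\infty .
\]
This is a nonincreasing function of $\Delta$. Let $\Delta_i^{\min}$ and $\Delta_i^{\max}$ be the smaller and the larger of $|p_i-a|$ and $|p_i-b|$, and let $\Delta_{i,j}=|p_i-p_j|$. Write $s_i^{\min}$, $s_i^{\max}$ and $s_{i,j}$ for the values of $s$ at these gaps. Label the extreme actions $\{j^*,i^*\}=\{1,k\}$ so that $|p_{j^*}-x|\le|p_{i^*}-x|$. Then $s_{j^*}^{\max}\ge s_{i^*}^{\max}$. Finally, with $\diam S=\max S-\min S$, put
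\begin{equation}\label{eq:gamma}
\Gamma_i=\min\big(\diam\{p_i,p_1,a\},\ \diam\{p_i,p_k,b\}\big).
\end{equation}

\begin{theorem}[LUCB Mean Complexity]\label{thm:main}
Let $B$ satisfy \eqref{eq:margin}. With probability at least $1-\delta$, LUCB Mean has $N_i\le s(\Gamma_i)$ for every $i$, and consequently:
\begin{enumerate}
\item[(i)] if $p_k<x<p_1$, then
\[
\tau\le\sum_{i:\,\Delta_{i,j^*}\le\Delta_{j^*}^{\max}}s_{j^*}^{\max}
+\sum_{i:\,\Delta_{i,j^*}>\Delta_{j^*}^{\max}}\max\big(s_{i,j^*},\,s_{i^*}^{\max}\big);
\]
\item[(ii)] for every other feasible instance, $\tau\le\sum_{i=1}^k\min\big(s_{i,j^*},\,s_{j^*}^{\min}\big)$;
\item[(iii)] for every infeasible instance, $\tau\le\sum_{i=1}^ks_i^{\min}$.
\end{enumerate}
\end{theorem}

Parts (i)--(iii) are the general bounds of \citet[Theorem~4]{niss}, with implied constant one. The whole proof is in Appendix~\ref{ap:main}. In words, an action is never chosen again once its interval is too short to cover either triple in \eqref{eq:gamma}.

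The original theorem also specializes the bounds to one margin. That step is a calculation about $B$ and does not involve the policy.

\begin{theorem}[Explicit Margin]\label{thm:margin}
Let $c=5k/(3\delta)$ and $B(n)=\sqrt{\log(cn^2)/(2n)}$. Then \eqref{eq:margin} holds, and for every $\Delta>0$,
\[
s(\Delta)\le1+\frac{8}{\Delta^2}\log_+\frac{8\sqrt c}{\Delta^2},\qquad\text{where }\log_+=\max(\log,0).
\]
\end{theorem}

Substituting into Theorem~\ref{thm:main} replaces each $s(\Delta)$ by $1/\Delta^2$ up to a logarithmic factor, which gives the inverse square bounds of \citet{niss}.

We have made two points of their statement explicit. Their $\mathcal O$ notation omits the logarithm. They also define $j^*$ as a maximizer of $s_i^{\max}$ over $\{1,k\}$ without addressing ties, and we break a tie toward the mean nearer to $x$. Appendix~\ref{ap:margin} proves Theorem~\ref{thm:margin} and shows that both readings are necessary.

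The comparison with Uniform comes from the same three points.

\begin{theorem}[Comparison with Uniform]\label{thm:uniform}
Let $B$ satisfy \eqref{eq:margin}, and put $v=\min(p_1-a,\,b-p_k)$. With probability at least $1-\delta$, Uniform has $N_i\le\min(s(v),s_i^{\min})$ for every $i$. Moreover, $s(\Gamma_i)\le\min(s(v),s_i^{\min})$ for every $i$.
\end{theorem}

Here $v=\Delta_{j^*}^{\max}$ when $p_k<x<p_1$, and $v\ge\Delta_l^{\min}$ whenever $p_l\in x_\epsilon$. These give the expressions for Uniform in \citet[Theorem~3]{niss}. So the upper bound for LUCB Mean is no larger than the upper bound for Uniform, action by action. The proof is in Appendix~\ref{ap:uniform}.

\section{Summary and Discussion}

We have bounded the number of samples that LUCB Mean draws from action $i$ through the single gap $\Gamma_i$. The three cases of the theorem of \citet{niss} are three lower estimates of this gap, so the policy needs to be analyzed only once. The proof of Theorem~\ref{thm:main} uses the distributions only through \eqref{eq:margin}, and therefore applies to any real-valued sources with such a margin. It does rely on sampling the most extreme confidence bound. For that reason it gives no guarantee for the LUCB Ratio and Thompson sampling policies proposed in the same paper.

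\appendix
\section{Proofs}

\subsection{Upper Bound for LUCB Mean}\label{ap:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $E$ be the event that $|\hat p_i(n)-p_i|\le B(n)$ for all $i$ and $n$. By \eqref{eq:margin} and a union bound, $P(E)\ge1-\delta$. We work on $E$.

Suppose the policy has not stopped and chooses action $i$ in direction $+1$. This direction has the smaller score and rule~1 fails, so $\max_jL_j\le a$. Rule~2 fails, so $a\le\max_jU_j=U_i$. Hence
\[
L_i\le a\le U_i\qquad\text{and}\qquad L_i\le p_i\le p_1\le U_1\le U_i .
\]
Direction $-1$ is the mirror image. So the chosen action always satisfies
\begin{equation}\label{eq:three}
R_i\supseteq\{p_i,p_1,a\}\qquad\text{or}\qquad R_i\supseteq\{p_i,p_k,b\},
\end{equation}
and therefore $2B(n_i)\ge\Gamma_i$. An action with exactly $s(\Gamma_i)$ samples violates this inequality and cannot be chosen. Thus $N_i\le s(\Gamma_i)$.

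Since $s$ is nonincreasing, it remains to bound $\Gamma_i$ from below and sum over $i$. Each triple contains $p_i$ and one of $a,b$, so $\Gamma_i\ge\Delta_i^{\min}$. This gives (iii).

For the feasible cases, reflect the means about $x$ if necessary so that $p_{i^*}\le x$; this preserves all the gaps. As $p_{i^*}$ is a mean farthest from $x$, we may then take $i^*=k$ and $j^*=1$. Now $b-p_k=\Delta_k^{\max}$, so \eqref{eq:gamma} gives
\[
\Gamma_i\ge\min\big(\max(\Delta_{i,1},\,p_1-a),\ \Delta_k^{\max}\big).
\]
In case (i), $p_1-a=\Delta_1^{\max}\le\Delta_k^{\max}$. Hence $\Gamma_i\ge\Delta_1^{\max}$ and $\Gamma_i\ge\min(\Delta_{i,1},\Delta_k^{\max})$, which give the terms of the first and second sums respectively.

In case (ii), $a\le p_1\le x$. Then $p_1-a=\Delta_1^{\min}\le\epsilon$ and $\Delta_{i,1}\le x-p_k$, and both are at most $\Delta_k^{\max}$. Hence $\Gamma_i\ge\max(\Delta_{i,1},\Delta_1^{\min})$, which gives (ii).
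\end{proof}

\subsection{The Explicit Margin}\label{ap:margin}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
Let $n=1+\lfloor 8\Delta^{-2}\log_+(8\sqrt c/\Delta^2)\rfloor$. Using $\log y<y$,
\[
4B(n)^2=\frac4n\left(\log\frac{n\Delta^2}{8}+\log\frac{8\sqrt c}{\Delta^2}\right)
<\frac4n\left(\frac{n\Delta^2}{8}+\frac{n\Delta^2}{8}\right)=\Delta^2 .
\]
Thus $s(\Delta)\le n$.

We turn to \eqref{eq:margin}. The inequality of \citet{hoeffding} states that each of $P(\hat p_i(n)-p_i>t)$ and $P(p_i-\hat p_i(n)>t)$ is at most $e^{-2nt^2}$ for $t>0$. At $t=B(n)$ this equals $1/(cn^2)$. Summing both tails over all $n$ would give nearly $2\delta/k$, so we sharpen the first few terms.

The concave function $\log(cn^2)-n/2$ is positive at $n=1$ and $n=6$, because $c>5/3>\sqrt e$. So for $n\le6$ we have $B(n)>1/2$, and at most one tail is nonempty. For $n=1$, put $t=B(1)$. A Bernoulli outcome at distance $d$ from its mean has probability $1-d$, so the first term of \eqref{eq:margin} is at most
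\[
\max(1-t,0)\le\frac{\sqrt e}{2}\,e^{-2t^2}=\frac{\sqrt e}{2c}.
\]
The inequality holds because $t>1/2$ and $(1-t)e^{2t^2}$ has derivative $-(2t-1)^2e^{2t^2}\le0$. The sum in \eqref{eq:margin} is therefore at most
\[
\frac1c\left(\frac{\sqrt e}{2}+\sum_{n\ge2}\frac1{n^2}+\sum_{n\ge7}\frac1{n^2}\right)
<\frac{0.825+0.645+0.167}{c}<\frac{5}{3c}=\frac\delta k .\qedhere
\]
\end{proof}

The following two examples use this margin with $\delta<1/2$. They justify our reading of the original statement and are not used in any proof.

\medskip\noindent\textbf{The logarithm is needed.} Take all $p_i=0$ and $a>0$, so that $\Delta_i^{\min}=a$. Every sample is $0$, and the policy stops only when $B(n_i)<a$ for all $i$. Thus $N_ia^2>\frac12\log(cN_i^2)$. As $a\to0$ this forces $N_i\to\infty$, and then $N_ia^2\to\infty$. So $\tau$ is not bounded by a constant times $\sum_i(\Delta_i^{\min})^{-2}$.

\medskip\noindent\textbf{The tie rule is needed.} If $s_1^{\max}=s_k^{\max}$, the bound in (i) equals $ks_1^{\max}$ under either labeling, so only (ii) is affected. Choose $\epsilon\in(0,1/4)$ that is not a value of $B$. Since $B(n)\to0$, the function $s$ is constant near $2\epsilon$. Take $k=2$, $p_2=0$ and $p_1=a+\eta$ with $0<\eta<a<\epsilon$. The gaps $\Delta_1^{\max}=2\epsilon-\eta$ and $\Delta_2^{\max}=2\epsilon+a$ then give a tie for all such $\eta$, provided $a$ is fixed small enough. The labeling $j^*=2$ would bound $\tau$ by $2s(a)$, independently of $\eta$. But on $E$ the policy can stop only when $L_1\in(a,a+\eta]$. For any $M$, there are finitely many possible values of $L_1$ with $n_1\le M$, and none lies in this interval once $\eta$ is small. Then $\tau>M$ on $E$.

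\subsection{Comparison of LUCB Mean with Uniform}\label{ap:uniform}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Both triples in \eqref{eq:gamma} have diameter at least $\max(v,\Delta_i^{\min})$, which proves the last assertion.

Now run Uniform on $E$. The interval of an active action contains $p_i$ and one of $a,b$, so $2B(n_i)\ge\Delta_i^{\min}$. This gives $N_i\le s_i^{\min}$. In any round before stopping, let $j$ be the action that LUCB Mean would choose from the current intervals. The derivation of \eqref{eq:three} did not depend on earlier choices, so $j$ is active and $2B(n_j)\ge\Gamma_j\ge v$. In particular $n_j\ne s(v)$. If all counts are at most $s(v)$, Uniform therefore chooses an action with $n_i\le n_j<s(v)$, and all counts remain at most $s(v)$. The counts start at $1\le s(v)$, so $N_i\le s(v)$ by induction.
\end{proof}

\end{document}
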